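# A Frank-Wolfe step size for training SVM-type classifiers with the optimal rate at every iterate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank-Wolfe algorithm is a standard solver for the dual problems of multi-category and structured support vector machines (SVMs). Its duality gap is known to be $O(1/t)$ at the best of the first $t$ iterates. In this study, we ask whether some step size rule gives this rate at the current iterate for all $t$, and we answer affirmatively. The rule has a closed form, needs no time horizon, and shortens the step when the gap rises. It applies to every smooth concave objective on a compact convex set. We also prove that the usual rules cannot give this guarantee. With exact line search, the worst-case error of the current iterate is $\Theta(1/\sqrt t)$, already for an SVM with two features and five categories. For every pre-scheduled sequence of step sizes, it is $\Omega(\log t/t)$ for infinitely many $t$, and this bound is tight.

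## 1 Background and Motivation

Many classifiers are trained by minimizing a regularized empirical risk whose loss is a maximum of affine functions. Examples are the multi-category SVM of Crammer and Singer [3], the structured SVM [15] and the top-$k$ SVM [11]. Their dual problems suit the Frank-Wolfe algorithm [4], because its linear subproblem amounts to evaluating the loss. Lacoste-Julien et al. [10] developed this approach for the structured SVM. Tajima et al. [14] gave closed forms of the direction and of the exact line search for a family of such losses and for their Moreau envelopes.

The dual error of the algorithm after $t$ iterations is $O(1/t)$. The classifier, however, is a primal variable, and its quality is certified by the duality gap. Clarkson [2] and Jaggi [7] showed that *some* iterate among the first $t$ has gap $O(1/t)$. One can store that iterate, but this says little about the sequence that the algorithm generates. For the current iterate, the dual rate yields only $O(1/\sqrt t)$.

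More is known from the primal side, since the dual Frank-Wolfe algorithm is a subgradient method [1, 10]. Shamir [12] asked whether the last iterate of the stochastic subgradient method attains the rate $1/t$ on strongly convex problems. For steps of order $1/t$, Shamir and Zhang [13] proved the bound $O(\log t/t)$, and Harvey et al. [6] showed that it is tight even without noise. Jain et al. [8] removed the logarithm at a single iteration that must be fixed in advance. For convex Lipschitz problems without strong convexity, Kornowski and Shamir [9] showed that horizon-free schedules lose a polylogarithmic factor. In the same setting, Zamani and Glineur [16] found that the last iterate under the Polyak step is suboptimal.

To our knowledge, the following problem has remained open. *Is there a step size rule under which every Frank-Wolfe iterate has duality gap $O(1/t)$?*

Our main contribution is such a rule, which we call the slack step size. In addition, we determine the worst-case rates of exact line search and of the best pre-scheduled step sizes. Table 1 summarizes the results. The lower bounds in the table hold for the primal error, and hence also for the gap.

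**Table 1.** Best bound on the gap of the $t$-th iterate that is valid for all $t$.

| Step size | Rate | Statement |
|---|---|---|
| Exact line search | $\Theta(1/\sqrt t)$ | Theorem 2 |
| Best pre-scheduled sequence | $\Theta(\log t/t)$ | Theorem 4 |
| Slack step size | $\Theta(1/t)$, optimal among all rules | Theorems 1 and 5 |

**Notation:** We write $[n]:=\{1,\dots,n\}$. The $j$-th standard basis vector is $e_j$, and $\mathbf 1$ is the all-ones vector. The norm $\|\cdot\|$ is Euclidean, and logarithms are natural.

## 2 Methods and Technical Solutions

### 2.1 SVM-Type Learning Machines

Let $(x_1,y_1),\dots,(x_n,y_n)$ be training examples with labels in $[m]$, and let $\psi(x,j)\in\mathbb R^d$ be a feature map. Let $Z_i\in\mathbb R^{d\times m}$ have the columns $\psi(x_i,y_i)-\psi(x_i,j)$, each of norm at most $R$. Given cost vectors $\Delta_i\in\mathbb R^m$ and $\lambda>0$, we minimize

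$$P(w):=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\max_{\beta\in\mathcal B}\langle\beta,\Delta_i-Z_i^\top w\rangle .\tag{1}$$

Here $\mathcal B$ is a nonempty compact convex subset of $\mathcal B_1:=\{\beta\ge0:\|\beta\|_1\le1\}$. The choice $\mathcal B=\mathcal B_1$ gives the structured SVM, and with $\Delta_i=\mathbf 1-e_{y_i}$ it gives the multi-category SVM. Other choices give the top-$k$ hinge loss and the Usunier loss [11, 14].

**Dual problem:** For $A=[\alpha_1,\dots,\alpha_n]\in\mathcal B^n$, define

$$w(A):=\frac1{\lambda n}\sum_{i=1}^nZ_i\alpha_i,\qquad D(A):=\frac1n\sum_{i=1}^n\langle\alpha_i,\Delta_i\rangle-\frac\lambda2\|w(A)\|^2 .$$

Weak duality states that $D(A)\le P_\star:=\min_wP(w)$. The derivative of $D$ with respect to $\alpha_i$ is $(\Delta_i-Z_i^\top w(A))/n$. Substituting it gives

$$P(w(A))-D(A)=\max_{U\in\mathcal B^n}\langle\nabla D(A),U-A\rangle.\tag{2}$$

### 2.2 Frank-Wolfe Algorithm

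Our upper bounds hold in a more general setting. Let $\mathcal A$ be a nonempty compact convex subset of a Euclidean space. Let $D$ be a differentiable concave function with maximum $D_\star$ on $\mathcal A$.

**Definition 1.** For $C>0$, the function $D$ is said to be *$C$-smooth over $\mathcal A$* if, for all $A,U,V,V'\in\mathcal A$ and $\gamma\in[0,1]$,

$$\big|\langle\nabla D(A+\gamma(U-A))-\nabla D(A),\,V-V'\rangle\big|\le\gamma C .$$

If $\nabla D$ is $L$-Lipschitz with respect to some norm, we can take $C=L\operatorname{diam}(\mathcal A)^2$ in that norm. For the dual of (1), the Cauchy-Schwarz inequality gives $C=4R^2/\lambda$.

Starting from $A_0\in\mathcal A$, the algorithm repeats

$$U_t\in\operatorname*{argmax}_{U\in\mathcal A}\langle\nabla D(A_t),U\rangle,\qquad A_{t+1}:=(1-\gamma_t)A_t+\gamma_tU_t,$$

with step sizes $\gamma_t\in[0,1]$. Any maximizer may be returned. We write

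$$D_t:=D(A_t),\qquad G_t:=\langle\nabla D(A_t),U_t-A_t\rangle,\qquad P_t:=D_t+G_t .$$

By concavity, the *gap* $G_t$ is at least $D_\star-D_t$. For problem (1), put $w_t:=w(A_t)$. Then (2) shows that $P_t=P(w_t)$, so $P(w_t)-P_\star\le G_t$.

### 2.3 Slack Step Size

Let $\bar G_t:=\min_{1\le s\le t}G_s$ be the smallest gap seen so far, and fix $\theta\in(0,1]$. We regard $(1+\theta)\bar G_t$ as a ceiling for the gap, and take a step proportional to the room left below it:

$$\gamma_0:=1,\qquad\gamma_t:=\frac{(1+\theta)\bar G_t-G_t}{4C}\quad(t\ge1).\tag{3}$$

The default choice is $\theta=1$. Whereas the line search step grows with the gap, the step (3) shrinks when the gap rises above its record.

**Theorem 1.** *Let $D$ be concave and $C$-smooth over $\mathcal A$. Then the step sizes (3) lie in $[0,1]$, and for every $t\ge1$,*

$$D_{t+1}\ge D_t\qquad\text{and}\qquad G_t\le(1+\theta)\bar G_t\le\frac{25\,C}{\theta\,t}.$$

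See Appendix A for the proof. One step raises the gap by at most $C\gamma_t$, so the ceiling is never crossed. The difficulty is that the gap might stay just below the ceiling, where the steps almost vanish. We exclude this by showing that, between two records, the step sizes satisfy a reverse Hölder inequality on every time window. This forces their average to be at least three quarters of the step taken at the record.

### 2.4 Extension to Moreau Envelope

Let $M_i:=I-e_{y_i}\mathbf 1^\top$. Taking the Moreau envelope of the $i$-th loss in the score vector, with parameter $\mu>0$, replaces that loss in (1) by

$$\max_{\beta\in\mathcal B}\Big\{\langle\beta,\Delta_i-Z_i^\top w\rangle-\frac\mu2\|M_i\beta\|^2\Big\}.$$

Call the resulting risk $P_\mu$. Its dual is $D_\mu(A):=D(A)-\frac{\mu}{2n}\sum_i\|M_i\alpha_i\|^2$. Tajima et al. [14] observed that the Frank-Wolfe direction for $D_\mu$ needs only the maximization oracle of the unsmoothed loss.

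**Corollary 1.** *Apply (3) to $D_\mu$ with $\theta=1$ and $C=4R^2/\lambda+2\mu$, where $\mu\ge0$. Then, for every $t\ge1$,*

$$P_\mu(w_t)-D_\mu(A_t)\le\frac{100R^2/\lambda+50\mu}{t}.$$

The proof is given in Appendix A.4. The case $\mu=0$ is the original problem (1).

### 2.5 Time Complexity

Once the direction is found, rule (3) needs one inner product for $G_t$ and one stored scalar $\bar G_t$. It makes no extra oracle call and rejects no iterate. For problem (1) with $\theta=1$, all iterates with $t\ge100R^2/(\lambda\epsilon)$ have duality gap at most $\epsilon$.

## 3 Worst-Case Evaluation

In this section, we compare the slack step size with the other rules. The lower bounds use multi-category SVMs with $n=\lambda=R=1$, started from $A_0=0$. We call these *unit instances*.

A unit instance is specified by finitely many *atoms* $s_j$ in the unit ball, which are the columns of $Z_1$ for the incorrect categories. Its objectives are

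$$P(w)=\tfrac12\|w\|^2+\max\Big\{0,\,1-\min_j\langle s_j,w\rangle\Big\},\qquad D_t=\ell_t-\tfrac12\|w_t\|^2,\tag{4}$$

where $\ell_t\in[0,1]$ is the total dual weight on the incorrect categories. All our instances satisfy $\min_j\langle s_j,w_t\rangle\le0$ along the run. An iteration then selects an atom $s$ attaining this minimum and sets

$$w_{t+1}=(1-\gamma_t)w_t+\gamma_ts,\qquad\ell_{t+1}=(1-\gamma_t)\ell_t+\gamma_t .$$

Every unit instance admits $C=4$ and has $P_\star\le P(0)=1$. As usual in worst-case analysis, the instance may depend on the iteration at which it is evaluated, and ties may be broken unfavorably.

### 3.1 Exact Line Search

Exact line search chooses $\gamma_t\in[0,1]$ to maximize $D_{t+1}$.

**Theorem 2.** *Let $T\ge2$ and use exact line search. If $D$ is concave and $C$-smooth over $\mathcal A$, then $G_T\le2C/\sqrt{T+2}$. Conversely, there is a unit instance with $d=2$ and $m=5$, having no ties at iterations $1,\dots,T-1$, for which*

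$$P(w_T)-P_\star\ge\frac1{18\sqrt T}.$$

The upper bound is a standard consequence of the dual rate. The new part is that it cannot be improved.

The same effect occurs in the block-coordinate algorithm of [10]. Each of its updates draws $i\in[n]$ uniformly and independently, and applies a Frank-Wolfe step with exact line search to $\alpha_i$ alone. Here the full gap is not computed, so the best iterate cannot be stored for free.

**Theorem 3.** *For all $T\ge n\ge1$, there is a multi-category SVM with $n$ examples and $\lambda=R=1$ on which this algorithm, after $T$ updates from $A_0=0$, satisfies*

$$\mathbb E[P(w_T)]-P_\star\ge\frac1{2\sqrt{nT}}.$$

Thus, for fixed $n$, the $O(1/T)$ guarantee of [10] for selected or averaged iterates does not extend to the last iterate. See Appendix B for the proofs of both theorems.

### 3.2 Pre-Scheduled Step Sizes

Fix a sequence $(\gamma_t)_{t\ge0}$ in $[0,1]$. Let $E_T$ be the supremum of $P(w_T)-P_\star$ over all runs on unit instances.

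**Theorem 4.** *Every sequence of step sizes satisfies*

$$\limsup_{T\to\infty}\frac{T\,E_T}{\log T}\ge\frac1{2304}.$$

*Conversely, if $D$ is concave and $C$-smooth over $\mathcal A$, then $\gamma_t=2/(t+2)$ gives $G_T\le2C(7+2\log T)/(T+2)$ for all $T\ge1$.*

See Appendix C for the proof. The lower bound assumes no monotonicity or regularity of the sequence. Hence the step size in Theorem 1 has to depend on the run.

### 3.3 Optimality of the Slack Step Size

We call a rule *black-box* if $\gamma_t$ is a deterministic function of the oracle answers (the selected atoms) at iterations $0,\dots,t$. On unit instances, all the rules above are black-box.

**Theorem 5.** *Let $T\ge1$.*

*(a) There is a unit instance on which any step sizes give $P(w_T)-P_\star\ge1/(2T+2)$.*

*(b) Let $\theta\in[0,1]$. Suppose that a black-box rule guarantees $G_{t+1}\le(1+\theta)G_t$ for all $t\ge1$ on all unit instances. Then $G_T\ge1/(9+4\theta T)$ on some unit instance.*

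Part (a) is the classical sparsity bound [2, 7]. Part (b) shows that the factor $1/\theta$ in Theorem 1 is necessary. In particular, no black-box rule with a monotone gap has a worst-case bound tending to zero. The proof is given in Appendix D.

## 4 Conclusions

We gave a closed-form step size under which every Frank-Wolfe iterate has gap $O(1/t)$ and stays within a factor $1+\theta$ of the best gap so far. The dependence on both $t$ and $\theta$ is optimal. In the worst case, exact line search loses a factor $\sqrt t$, and every pre-scheduled sequence loses a factor $\log t$. The positive result assumes an exact oracle and a known constant $C$, which for SVMs is determined by the feature norms and $\lambda$. We do not know whether an analogous rule exists for the block-coordinate algorithm.

## A Proof for Theorem 1

We first derive three inequalities valid for arbitrary step sizes. We then prove a lemma on sequences and combine the two.

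### A.1 Basic Inequalities

**Lemma 1.** *For any step sizes in $[0,1]$, any $t$ and any $s\le e$,*

$$D_{t+1}\ge D_t+\gamma_tG_t-\tfrac C2\gamma_t^2,\tag{5}$$

$$G_{t+1}\le(1-\gamma_t)G_t+C\gamma_t,\tag{6}$$

$$\sum_{t=s}^e\gamma_t(P_t-P_s)\le\frac C2\sum_{t=s}^e\gamma_t^2.\tag{7}$$

Inequality (5) is standard. Inequality (7) is the Frank-Wolfe form of the comparison with an earlier iterate used in [13].

*Proof.* By Definition 1, the derivative of $\gamma\mapsto D(A_t+\gamma(U_t-A_t))$ is at least $G_t-C\gamma$. Integration gives (5). Definition 1 also gives

$$G_{t+1}\le\langle\nabla D(A_t),U_{t+1}-A_{t+1}\rangle+C\gamma_t=\langle\nabla D(A_t),U_{t+1}-A_t\rangle-\gamma_tG_t+C\gamma_t ,$$

which implies (6).

For (7), let $H(V):=D_s+\langle\nabla D(A_s),V-A_s\rangle$. On $\mathcal A$ we have $D\le H\le P_s$. Hence $\xi_t:=H(A_t)-D_t$ is nonnegative, and $\xi_s=0$. Since $H$ is affine,

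$$H(A_{t+1})\le(1-\gamma_t)H(A_t)+\gamma_tP_s .$$

Inequality (5) reads $D_{t+1}\ge(1-\gamma_t)D_t+\gamma_tP_t-C\gamma_t^2/2$. Subtracting it and using $(1-\gamma_t)\xi_t\le\xi_t$, we get

$$\xi_{t+1}\le\xi_t-\gamma_t(P_t-P_s)+\tfrac C2\gamma_t^2 .$$

Sum over $t=s,\dots,e$ and use $\xi_{e+1}\ge0$. q.e.d.

### A.2 Lemma on Sequences

**Lemma 2.** *Let $v_1,\dots,v_N\in(0,1]$ satisfy $v_1=1$ and $v_{t+1}\ge\frac34v_t$ for $t<N$. Assume that*

$$v_s\sum_{t=s}^ev_t\le\frac98\sum_{t=s}^ev_t^2\qquad(1\le s\le e\le N).\tag{8}$$

*Then $\sum_{t=1}^Nv_t\ge\frac34N$.*

The proof integrates over level sets, as in Gehring's argument for reverse Hölder inequalities [5].

*Proof.* Fix $z\in(0,1]$ and split $\{t:v_t<z\}$ into maximal runs of consecutive indices. A run $\{s,\dots,e\}$ has $s\ge2$ and $v_{s-1}\ge z$, so $v_s\ge3z/4$. Then (8) gives $z\sum_{t=s}^ev_t\le\frac32\sum_{t=s}^ev_t^2$. Adding the runs yields

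$$\sum_{t:\,v_t<z}\Big(zv_t-\frac32v_t^2\Big)\le0 .$$

Multiply by $z^{-3}$ and integrate over $z\in(0,1]$. Since

$$\int_v^1\Big(\frac v{z^2}-\frac{3v^2}{2z^3}\Big)dz=\frac14-v+\frac34v^2,$$

we obtain $N/4\le\sum_tv_t-\frac34\sum_tv_t^2$. With $s=1$ and $e=N$, inequality (8) gives $\sum_tv_t^2\ge\frac89\sum_tv_t$. Therefore $N/4\le\frac13\sum_tv_t$. q.e.d.

### A.3 Derivation of the Rate

For $t\ge1$, put $u_t:=(1+\theta)\bar G_t-G_t=4C\gamma_t$. Call $t$ a *record* if $G_t=\bar G_t$. The time $t=1$ is a record.

**Validity of the steps:** Since $\gamma_0=1$, inequality (6) gives $G_1\le C$. Hence $u_t\le\theta\bar G_t\le C$, and $\gamma_t\le1/4$.

We show $u_t\ge0$ by induction. At a record, $u_t=\theta\bar G_t\ge0$. At any other time, $\bar G_t=\bar G_{t-1}$, and (6) gives

$$u_t=u_{t-1}-(G_t-G_{t-1})\ge u_{t-1}-C\gamma_{t-1}=\tfrac34u_{t-1}.\tag{9}$$

Thus $\gamma_t\in[0,1/4]$ and $G_t\le(1+\theta)\bar G_t$. Since $C\gamma_t/2\le\bar G_t/8$, inequality (5) gives

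$$D_{t+1}-D_t\ge\tfrac78\gamma_t\bar G_t\ge0\qquad(t\ge1).\tag{10}$$

**Progress between records:** Let $I$ be a finite interval of times that begins with a record and contains no other record. On $I$, the quantity $\bar G_t$ has a constant value $g$. We claim that

$$\sum_{t\in I}\bar G_t^2\le K\sum_{t\in I}(D_{t+1}-D_t),\qquad K:=\frac{128\,C}{21\,\theta}.\tag{11}$$

This is clear if $g=0$, so assume $g>0$ and put $v_t:=u_t/(\theta g)$. This sequence starts at $1$. By (9), it lies in $(0,1]$ and satisfies $v_{t+1}\ge\frac34v_t$ within $I$.

For $s\le t$ in $I$, monotonicity of $D_t$ gives $P_t-P_s\ge G_t-G_s=u_s-u_t$. Substituting this and $\gamma_t=u_t/(4C)$ into (7), we find

$$\sum_{t=s}^eu_t(u_s-u_t)\le\frac18\sum_{t=s}^eu_t^2\qquad(s\le e\text{ in }I).$$

This is condition (8). Lemma 2 therefore gives $\sum_{t\in I}\gamma_t\ge3\theta g|I|/(16C)$. Together with (10), this proves (11).

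**Summation:** Fix $t\ge1$, and let $r\le t$ be the latest record. For any $T\ge t$, split $\{r,\dots,T\}$ into intervals of the above kind. By (11),

$$\sum_{\tau=t}^T\bar G_\tau^2\le K(D_{T+1}-D_r)\le K(D_\star-D_r)\le KG_r=K\bar G_t .$$

Hence $S_t:=K^{-2}\sum_{\tau\ge t}\bar G_\tau^2$ satisfies $S_t\le\bar G_t/K$. It follows that $S_1\le1$ and $S_{t+1}\le S_t-S_t^2$. Whenever $S_{t+1}>0$, this implies $1/S_{t+1}\ge1/S_t+1$. Therefore $S_t\le1/t$ for all $t$.

Take $s=\lceil t/2\rceil$. Since $\bar G_\tau$ is nonincreasing,

$$(t-s+1)\bar G_t^2\le K^2S_s\le K^2/s .$$

As $s(t-s+1)\ge t^2/4$, we get $\bar G_t\le2K/t$. Finally, $(1+\theta)\bar G_t\le4K/t\le25C/(\theta t)$. q.e.d.

### A.4 Proof for Corollary 1

The set $M_i\mathcal B$ lies in $\operatorname{conv}\{e_j-e_{y_i}:j\in[m]\}$, whose squared diameter is at most $2$. Hence $D_\mu$ is $(4R^2/\lambda+2\mu)$-smooth over $\mathcal B^n$. With $w=w(A)$, convexity of the squared norm gives

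$$\begin{aligned}P_\mu(w)-D_\mu(A)&=\frac1n\sum_i\max_{\beta\in\mathcal B}\Big\{\langle\beta-\alpha_i,\Delta_i-Z_i^\top w\rangle-\frac\mu2\|M_i\beta\|^2+\frac\mu2\|M_i\alpha_i\|^2\Big\}\\&\le\frac1n\sum_i\max_{\beta\in\mathcal B}\langle\beta-\alpha_i,\Delta_i-Z_i^\top w-\mu M_i^\top M_i\alpha_i\rangle .\end{aligned}$$

The last expression is the Frank-Wolfe gap of $D_\mu$ at $A$, so Theorem 1 applies. q.e.d.

## B Proofs for Theorems 2 and 3

We use the classical dual rate [7, Theorem 1], which follows from (5) by induction. For exact line search, and also for $\gamma_t=2/(t+2)$,

$$D_\star-D_t\le\frac{2C}{t+2}\qquad(t\ge1).\tag{12}$$

### B.1 Proof for Theorem 2

**Upper bound:** Under exact line search, (5) gives $\gamma G_T-C\gamma^2/2\le D_\star-D_T$ for every $\gamma\in[0,1]$. Take $\gamma=2/\sqrt{T+2}$ and apply (12).

**Instance:** Define $q_1:=4$, $q_{t+1}:=q_t+2/q_t$ and $\sigma_t:=(-1)^{t-1}$. Write $q:=q_{T-1}$, $\sigma:=\sigma_{T-1}$ and $\rho:=1/(q+1)$. The four atoms are

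$$\tfrac1{17}(1,4),\qquad(1,0),\qquad(-1,0),\qquad s_*:=-\rho\,(\sigma,1).$$

By (4), every $w=(a,b)$ satisfies $P(w)-P_\star\ge|a|$.

At $w_0=0$ all atoms tie, and we select the first. The line search gives $\gamma_0=1$. From then on $\ell_t=1$, so the line search returns the point of smallest norm on the segment from $w_t$ to the selected atom.

**Iterates before time $T$:** We show by induction that

$$w_t=\frac{(\sigma_t,q_t)}{1+q_t^2}\qquad(1\le t\le T-1).$$

This holds for $t=1$. The inner product of $(\sigma_t,q_t)$ with the atom $(-\sigma_t,0)$ is $-1$. Its inner products with the first atom and with $(\sigma_t,0)$ are positive. Its inner product with $s_*$ is at least $-\rho(1+q_t)$, which exceeds $-1$ for $t<T-1$.

For $t<T-1$, the selected atom is therefore $(-\sigma_t,0)$. Both this atom and $w_t$ lie on the line $\langle\nu,\cdot\rangle=1$, where $\nu=(-\sigma_t,q_{t+1})$. They have a negative inner product with each other, so the minimum-norm point $\nu/\|\nu\|^2$ of the line lies between them. This completes the induction.

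**Last step:** Put $r:=\|w_{T-1}\|^2=1/(1+q^2)$. Then $\langle s_*,w_{T-1}\rangle=-r$, so $s_*$ attains the minimum. Selecting it gives

$$\gamma_{T-1}=\frac{2r}{3r+2\rho^2}\in\Big[\frac25,\frac23\Big],$$

because $\rho^2\le r$. Since $q\ge4$, we have $3r\le\rho$. The first coordinate of $w_T$ thus has absolute value at least

$$\gamma_{T-1}\rho-(1-\gamma_{T-1})r\ge\frac{2\rho-3r}5\ge\frac\rho5 .$$

From $q_{t+1}^2\le q_t^2+17/4$ we get $q^2\le8T$. Hence $\rho/5\ge4/(25q)>1/(18\sqrt T)$.

Finally, increase $\rho$ slightly. Then $s_*$ is the unique minimizer at time $T-1$, the earlier selections are unchanged, and the strict inequality persists by continuity. q.e.d.

### B.2 Proof for Theorem 3

Let $\rho:=\sqrt{n/T}\le1$. Take $n$ identical examples with the atoms

$$e_1,\dots,e_{T-1},\quad\rho e_T,\quad-e_T\qquad\text{in }\mathbb R^T .$$

The primal objective is again (4). Hence $P(w)-P_\star\ge\langle e_T,w\rangle$.

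Write $w=\frac1n\sum_iv_i$ with $v_i=Z_i\alpha_i$. Let the oracle return $e_t$ at update $t<T$, and $\rho e_T$ at update $T$. These answers are valid: before update $t$, the vector $w$ is nonnegative and its coordinates $t,\dots,T$ vanish.

The vectors $v_i$ have disjoint supports, and the selected atom $s$ is orthogonal to all of them. At the first visit of a block, the line search maximizes $\gamma/n-\gamma^2\|s\|^2/(2n^2)$, which gives $\gamma=1$. At later visits it minimizes $(1-\gamma)^2\|v_i\|^2+\gamma^2\|s\|^2$. By induction, a block with $k\ge1$ earlier visits holds the average of $k$ distinct basis vectors. For every $k\ge0$, its next step is therefore $\gamma=1/(1+k\|s\|^2)$.

Let $k$ be the number of earlier visits of the block drawn at update $T$. Then $\mathbb E[k]=(T-1)/n\le\rho^{-2}$. Jensen's inequality gives

$$\mathbb E\langle e_T,w_T\rangle=\mathbb E\Big[\frac{\rho}{n(1+k\rho^2)}\Big]\ge\frac\rho{2n}=\frac1{2\sqrt{nT}} .$$

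q.e.d.

## C Proof for Theorem 4

We first bound $E_T$ from below at a single time. We then average this bound over a suitable range of times, and finally prove the upper bound. Write $b(r,k):=\gamma_r+\dots+\gamma_{r+k-1}$. Any fraction below whose numerator is $\gamma_r$ or $\gamma_r^2$ is taken to be zero when $\gamma_r=0$.

### C.1 Lower Bound at a Single Time

The following lemma adapts the triangular construction of Harvey et al. [6] to arbitrary step sizes.

**Lemma 3.** *For every $T\ge1$,*

$$E_T\ge\frac{\gamma_r^2}{32}\prod_{j=r+1}^{T-1}(1-\gamma_j)^2\qquad(0\le r<T),\tag{13}$$

$$E_T\ge\frac1{64}\sum_{\substack{0\le r<T\\b(r,T-r)\le1/2}}\frac{\gamma_r^2}{b(r,T-r)+(T-r)\gamma_r}.\tag{14}$$

*Proof.* For $r<T$, abbreviate $b_r:=b(r,T-r)$. Set

$$c_r:=\frac{\gamma_r}{8\,(b_r+(T-r)\gamma_r)}\quad\text{if }b_r\le\tfrac12,\qquad c_r:=0\quad\text{otherwise}.$$

With coordinates indexed by $0,\dots,T$, take the atoms

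$$s_t:=\tfrac12e_t-\sum_{r<t}c_re_r\qquad(0\le t\le T).$$

They lie in the unit ball, because $c_r\le1/(8(T-r))$.

Define $w_{t+1}=(1-\gamma_t)w_t+\gamma_ts_t$ from $w_0=0$. The coordinate $w_{t,r}$ vanishes for $r\ge t$. For $r<t\le T$,

$$w_{t,r}=\tfrac12\gamma_r\pi-c_r(1-\pi),\qquad\pi:=\prod_{j=r+1}^{t-1}(1-\gamma_j).$$

If $c_r>0$, then $1-\pi\le b_r\le1/2$, so $c_r(1-\pi)\le\gamma_r/8\le\gamma_r\pi/4$. In all cases, therefore, $w_{t,r}\ge\gamma_r\pi/4\ge0$.

For $j\ge t$ we have $\langle s_j,w_t\rangle=-\sum_{r<t}c_rw_{t,r}\le0$. For $j<t$ the inner product is at least as large, because $w_t\ge0$. Hence $s_t$ is a valid selection at time $t$, and the sequence is a run of the algorithm. By (4),

$$P(w_T)-P_\star\ge\tfrac12\|w_T\|^2+\sum_{r<T}c_rw_{T,r}.$$

The first term gives (13). The second gives (14), since $w_{T,r}\ge\gamma_r/8$ whenever $c_r>0$. q.e.d.

### C.2 Proof for Lower Bound

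Suppose that $E_T\le\delta\log T/T$ for all large $T$, with $\delta$ finite. It suffices to show that $\delta\ge1/2304$.

**The steps are small:** Inequality (13) with $r=T-1$ shows that $\gamma_t\to0$. The term $r=T-1$ of (14) then gives $\gamma_{T-1}\le128E_T$ for large $T$. Thus $\gamma_t=O(\log t/t)$, and in particular $\sum_t\gamma_t^2<\infty$.

**Their sum is large:** Some step is positive. Otherwise, the instance with one atom of norm one would give $E_T\ge1/2$ for all $T$. Only finitely many steps equal one, so we can fix $r$ with $\gamma_r>0$ and $\gamma_j<1$ for all $j>r$. Take logarithms in (13) and use $-\log(1-\gamma_j)=\gamma_j+O(\gamma_j^2)$. This yields

$$\sum_{j<T}\gamma_j\ge\tfrac12\log T-O(\log\log T).$$

Since $\frac12\log2>\frac13$, infinitely many powers of two $N$ satisfy

$$\Gamma:=\sum_{r=N}^{2N-1}\gamma_r\ge\frac13 .$$

**Averaging:** Take such an $N$, and let $J:=\lfloor\sqrt N\rfloor$. If $N$ is large, then $b(r,J)\le1/3$ for every $r\ge N$. For $k\le J$, each $\gamma_j$ occurs in at most $k$ of the sums $b(r,k)$, so

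$$\sum_{r=N}^{2N-1}b(r,k)\le k\big(\Gamma+b(2N,J)\big)\le2k\Gamma .$$

Sum (14) over $N<T\le3N$, and keep the terms with $T=r+k$, $N\le r<2N$ and $k\le J$. The Cauchy-Schwarz inequality gives

$$\sum_{T=N+1}^{3N}E_T\ge\frac1{64}\sum_{k=1}^J\sum_{r=N}^{2N-1}\frac{\gamma_r^2}{b(r,k)+k\gamma_r}\ge\frac1{64}\sum_{k=1}^J\frac{\Gamma^2}{3k\Gamma}\ge\frac{\log N}{1152}.$$

The last step uses $\Gamma\ge1/3$ and $\sum_{k\le J}1/k\ge\frac12\log N$. The left side is at most $2\delta\log N$. Hence $\delta\ge1/2304$. q.e.d.

### C.3 Proof for Upper Bound

This is the suffix-averaging argument of Shamir and Zhang [13], applied to (7). Let $\gamma_t=2/(t+2)$ and $s=\lceil T/2\rceil$. For $s\le r\le T$, define

$$B_r:=\sum_{t=r}^T\gamma_t,\qquad Q_r:=\frac1{B_r}\sum_{t=r}^T\gamma_tP_t .$$

Then $Q_T=P_T$, $\gamma_r\le2\gamma_T$ and $B_r\ge(T-r+1)\gamma_T$. In particular, $B_s\ge2/3$.

Inequality (7) gives $Q_r-P_r\le C\gamma_r/2$. For $r<T$, it follows that

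$$Q_{r+1}-Q_r=\frac{\gamma_r(Q_r-P_r)}{B_{r+1}}\le\frac{2C\gamma_T}{T-r}.$$

Hence $P_T-Q_s\le2C\gamma_T(1+\log T)$. Next, sum (5) over $t=s,\dots,T$, and use $P_t-D_\star\le G_t$ together with (12):

$$Q_s-D_\star\le\frac{D_\star-D_s}{B_s}+\frac{C\gamma_s}2\le2C\gamma_s\le4C\gamma_T .$$

Adding these two bounds to $D_\star-D_T\le C\gamma_T$ gives $G_T\le C\gamma_T(7+2\log T)$. q.e.d.

## D Proof for Theorem 5

Both parts use the unit instance with the atoms $e_0,\dots,e_T$.

**(a)** For $t\le T$, the vector $w_t$ is nonnegative and has at most $t$ nonzero coordinates. Hence $P(w_T)\ge1$. On the other hand, $P(\mathbf 1/(T+1))=1-1/(2T+2)$.

**(b)** Let the oracle return $e_t$ at iteration $t$. By (4), $G_t=\|w_t\|^2+1-\ell_t$ for $t\le T$. Thus $G_0=1$, and for $t<T$,

$$G_{t+1}\ge(1-\gamma_t)^2G_t+\gamma_t^2\ge\frac{G_t}{1+G_t}.\tag{15}$$

If $G_t>1/8$, this gives $1/G_{t+1}<9$.

Suppose instead that $G_t\le1/8$, so that $t\ge1$. Consider a second instance with the additional atom $-e_t$. Coordinate $t$ of $w_0,\dots,w_t$ is zero, so the same oracle answers are valid through iteration $t$. The rule therefore chooses the same $\gamma_0,\dots,\gamma_t$. On the second instance, the gaps at times $t$ and $t+1$ are $G_t$ and $G_{t+1}+\gamma_t$. The assumed guarantee gives $G_{t+1}+\gamma_t\le(1+\theta)G_t$.

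By (15), $G_{t+1}\ge(1-2\gamma_t)G_t$. Combining the two inequalities yields $\gamma_t\le\frac43\theta G_t\le\frac16$. Consequently,

$$\frac1{G_{t+1}}\le\frac1{G_t}+\frac{2\gamma_t}{(1-2\gamma_t)G_t}\le\frac1{G_t}+4\theta .$$

Induction over the two cases gives $1/G_T\le9+4\theta T$. q.e.d.
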